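\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\SMCR}{\operatorname{SMCR}}
\newcommand{\Cc}{C^{\mathrm{ch}}}
\newcommand{\Cd}{C^{\mathrm{dis}}}

\title{Which risks does mean-variance energy management reduce? Sharp peak, tail and ramp guarantees for multi-microgrid systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The long-run variance of the power exchanged with the main grid is used as a proxy for the reliability of a multi-microgrid system (MMS). For lossless storage with perfect foresight the proxy is exact, since minimizing variance minimizes every convex risk. This study determines what it guarantees when generation and demand are random. For any number of heterogeneous microgrids with losses, rate limits and curtailment, a mean-variance optimal dispatch never raises the peak import, nor either semivariance at any threshold up to an explicit level above the mean. Without losses and curtailment we give a complete answer, by characterizing the closure of the possible joint laws of the unmanaged and managed exchange power. It follows that the expectation of a loss function is never raised if and only if its derivative is the sum of a nondecreasing convex and a nondecreasing concave function. Moments of order at least two are thus protected. Conditional value-at-risk (CVaR) is not, and can grow by any factor. For every atomless law of the unmanaged power with finite variance and every small tail probability, the worst-case CVaR is exactly the midpoint of the unmanaged CVaR and second-moment coherent risk measure. Power ramps can also grow by any factor, and we bound them to within a constant.
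\end{abstract}

\section{Introduction}

An MMS with renewable generators trades a fluctuating amount of power with the main grid. The grid operator is concerned with the peaks of this exchange, with the size of its tails, and with its ramps from one period to the next. Energy storage systems (ESSs) can improve each of these, and it is convenient to operate them with a single objective that stands in for all three.

\citet{hu2025a} take the long-run variance for this purpose. They model the MMS as a mean-variance team stochastic game (MV-TSG) and optimize it by independent policy gradients. Following \citet{yang2020}, they motivate the variance as serving both peak shaving and power smoothing. They leave tail measures such as CVaR for future work, because these lack convenient gradient formulas.

This raises a question about the objective itself. \emph{Once the microgrids have optimized the mean-variance metric, which other risks are certain to be no worse than without energy management?} For a lossless ESS and a known future, all convex risks are. Under uncertainty an ESS must prepare for events that may not occur, and these preparations themselves move the exchange power.

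In this work we answer the question. Write $X$ and $H$ for the exchange power without and with management, and call an MMS \emph{conservative} if it has neither conversion losses nor curtailment. Our contributions are the following.
\begin{itemize}
\item For every MMS, we prove that both semivariances of $H$ are at most those of $X$ at every threshold up to an explicit level, and at every threshold if the MMS is conservative (Theorem~\ref{thm:main}). The microgrids may be dependent, and the dispatch problem need not be convex.
\item For conservative systems, we prove that the inequalities behind this result are the only constraints on the joint law of $(X,H)$, up to closure (Theorem~\ref{thm:laws}). From this we obtain the exact class of protected loss functions (Theorem~\ref{thm:class}) and the exact worst-case CVaR (Theorem~\ref{thm:cvar}).
\item We show that variance minimization can amplify ramps without limit. We give a bound of the optimal order, and a condition that rules out amplification (Theorem~\ref{thm:ramp}).
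\end{itemize}
To our knowledge, this is the first characterization of the risks that variance-optimal storage protects when it cannot see the future.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:guar} gives the guarantees, and Section~\ref{sec:limits} their exact limits. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes. Proofs are in the appendix.

\section{Literature review}\label{sec:lit}

Two lines of work are relevant: the operation of storage against fluctuations, and the comparison of risks.

\subsection{Reducing power fluctuations with storage}

The closest results are deterministic. They go back to the least majorized flows of \citet{veinott1971}. \citet{schoot2020} show that a quadratic-optimal allocation under submodular constraints is optimal for every common convex cost, and apply this to storage: one schedule flattens the load, shaves peaks and minimizes trade with the grid. \citet{schoot2022} characterizes the feasible sets with such simultaneous optimizers. These results require the whole profile to be known in advance. We show that, without this knowledge, even the much weaker comparison with an idle ESS fails for some convex costs, and we identify all costs for which it survives.

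In the stochastic setting, long-run mean-variance optimization is studied by \citet{filar1989}, \citet{xia2020} and \citet{xia2023}, and for teams by \citet{hu2025a,hu2025b}. These works concern the structure and computation of optimal policies, rather than their effect on other risks.

We borrow several ideas. The Lagrangian description of storage by a reference value of stored energy is developed by \citet{cruise2014}. The martingale condition in Lemma~\ref{lem:proj} is the Euler equation familiar from consumption and commodity storage \citep{hall1978,deaton1992}. In unconstrained linear models, optimal consumption can respond to news more sharply than income does \citep{campbell1989}, and our ramp example uses the same mechanism.

\subsection{Risk measures and stochastic orders}

Comparing lower semivariances at all thresholds, for equal means, is third-degree stochastic dominance \citep{whitmore1970}. We use CVaR as in \citet{rockafellar2000}, and its second-moment analogue from \citet{krokhmal2007}. Our converse relies on the submartingale coupling theorem of \citet{strassen1965}, which we apply to the power levels at which an ESS charges and discharges.

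\section{Problem description and modeling}\label{sec:model}

We use the physical model of \citet{hu2025a}, with continuous actions and without any independence assumption. Discrete actions are treated in Corollary~\ref{cor:grid}. Throughout, $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$, and $\|\cdot\|$ is the $L^2$ norm.

\subsection{Multi-microgrid system}

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary irreducible finite Markov chain. The generation $G_{i,t}\ge0$ and the demand $D_{i,t}\ge0$ of microgrid $i\in\{1,\dots,N\}$ are functions of $Z_t$. Its ESS level $B_{i,t}$, discharging power $b_{i,t}$ and curtailment $v_{i,t}$ satisfy
\begin{equation}\label{eq:con}
0\le B_{i,t}\le c_i,\qquad b_{i,t}=B_{i,t}-B_{i,t+1}\in[-\Cc_i,\Cd_i],\qquad 0\le v_{i,t}\le\bar G_{i,t}.
\end{equation}
Here $\bar G_i=G_i$ if the microgrid may curtail, and $\bar G_i=0$ otherwise. An ESS with efficiency $\nu_i\in(0,1]$ delivers $e_i(b)=\nu_ib^+-b^-/\nu_i$. The unmanaged and managed exchange powers are
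\[
X_t=\sum_i(G_{i,t}-D_{i,t}),\qquad H_t=X_t+\sum_iu_{i,t},\qquad\text{where } u_{i,t}=e_i(b_{i,t})-v_{i,t}.
\]
Negative values are imports. The MMS is conservative if $\nu_i=1$ and $\bar G_i=0$ for all $i$.

\subsection{Mean-variance dispatch}

We work in steady state. The probability space carries an invertible measure-preserving shift $T$ and a filtration $\F_t=T^{-t}\F_0$, with respect to which $Z$ is Markov. All processes have the form $Y_t=Y_0\circ T^t$. We often omit the time index $0$, and write $\E_0$ for expectation given $\F_0$.

A \emph{dispatch} of microgrid $i$ is a pair of processes $(B_i,v_i)$ that satisfies \eqref{eq:con}, with $B_{i,t+1}$ and $v_{i,t}$ measurable with respect to $\F_t$. Thus information is shared, as in the MV-TSG. Every stationary joint policy, run from an invariant distribution, gives a joint dispatch on its path space.

For $\beta>0$ the objective is $J=\eta-\beta\zeta$, where $\eta=\E H$ and $\zeta=\Var H$. Given a joint dispatch, define
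\[
f(h)=h-\beta(h-\eta)^2,\qquad z=\eta+\frac1{2\beta},\qquad p_t=f'(H_t)=2\beta(z-H_t).
\]
The function $f$ is the usual surrogate reward, and $p_t$ acts as a price of energy, possibly negative. If $H$ is changed by $w$, then
\begin{equation}\label{eq:diff}
J(H+w)-J(H)=\E[pw]-\beta\Var w,\qquad \E f(H+w)-\E f(H)=\E[pw]-\beta\E w^2.
\end{equation}

A joint dispatch is \emph{first-order optimal} if, for every $i$ and every dispatch $(B_i',v_i')$, the right derivative of $J$ along $(1-\tau)(B_i,v_i)+\tau(B_i',v_i')$ at $\tau=0$ is nonpositive. The processes of the other microgrids are held fixed. Every maximizer of $J$ is first-order optimal.

\section{Guarantees of mean-variance dispatch}\label{sec:guar}

We begin with a property of a single ESS that trades at given prices, and then apply it to the price $p$.

\subsection{Value of storage under price caps and floors}

Let $a\le a'$ be bounded adapted processes, viewed as selling and buying prices. For one ESS, let
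\[
\Sigma(a,a')=\max\E[a\,b^+-a'\,b^-],
\]
where the maximum is over its dispatches.

\begin{lemma}[Caps and floors]\label{lem:cap}
Let $\kappa\in\mathbb R$, and let $\chi(x)=\min\{x,\kappa\}$ or $\chi(x)=\max\{x,\kappa\}$. Then $\Sigma(\chi(a),\chi(a'))\le\Sigma(a,a')$.
\end{lemma}

The proof is in Appendix~\ref{app:cap}. It uses the concavity of a cap and the convexity of a floor. Monotonicity alone would not do, because a nonlinear transformation can give a martingale price a drift that storage can exploit.

\subsection{Semivariances and peaks}

\begin{theorem}\label{thm:main}
For a first-order optimal dispatch, every microgrid $i$ and every $k\le z$,
\begin{equation}\label{eq:hinge}
\E[u_i(k-H)^+]\ge0,\qquad \E[u_i(H-k)^+]\le0.
\end{equation}
Consequently,
\begin{equation}\label{eq:semi}
\|(k-H)^+\|^2\le\|(k-X)^+\|^2,\qquad \|(H-k)^+\|^2\le\|(X-k)^+\|^2,
\end{equation}
and $H\ge\min X$ almost surely. In a conservative MMS, \eqref{eq:hinge} and \eqref{eq:semi} hold for all $k\in\mathbb R$, and also $H\le\max X$.
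\end{theorem}

The proof is in Appendix~\ref{app:main}. The threshold $k$ is the same on both sides of \eqref{eq:semi}, so import risk is protected even though losses raise the average import. Since \eqref{eq:hinge} holds for each $i$, in \eqref{eq:semi} one may also replace $X$ by $H-\sum_{i\in I}u_i$ for any set $I$. Removing the contribution of any group of microgrids cannot improve these semivariances.

Now consider the finite MV-TSG in which levels and curtailments are multiples of $\delta$. Assume that $c_i$, $\Cc_i$, $\Cd_i$ and the values of $\bar G_i$ are multiples of $\delta$. Put
\[
M_i=(\Cc_i+\Cd_i)/\nu_i+\max\bar G_i,\qquad d_i=\delta(1+1/\nu_i).
\]

\begin{corollary}\label{cor:grid}
Suppose that a stationary joint policy and an invariant distribution of it maximize $J$ among all such pairs, or merely maximize the average of their own surrogate reward $f$. Then \eqref{eq:semi} holds for the same thresholds, with $\sum_id_i(2M_i+d_i)=O(\delta)$ added to each right-hand side.
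\end{corollary}

The proof is in Appendix~\ref{app:grid}.

\section{Exact limits of the variance criterion}\label{sec:limits}

We now show that, for conservative systems, Theorem~\ref{thm:main} captures everything that can be said about the distribution of the exchange power. We then turn to ramps.

\subsection{Attainable distributions}

The following facts are standard. A proof is included in Appendix~\ref{app:proj}.

\begin{lemma}\label{lem:proj}
In a conservative MMS an optimal dispatch exists, and first-order optimal dispatches are optimal. If $H,H'$ are optimal for $X,X'$, with the same ESSs on the same space, then $\|H-H'\|\le\|X-X'\|$. For $N=1$, a dispatch is optimal if
\begin{equation}\label{eq:euler}
B_1=c\ \text{ on }\{H_0>\E_0H_1\},\qquad B_1=0\ \text{ on }\{H_0<\E_0H_1\},
\end{equation}
where subscripts denote time. This condition is also necessary when $\Cc,\Cd\ge c$.
\end{lemma}

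Let $\Psi$ consist of the functions $h\mapsto(h-k)^+$ and $h\mapsto-(k-h)^+$, $k\in\mathbb R$. Let $\K$ be the set of laws of square-integrable pairs $(X,H)$ such that
\begin{equation}\label{eq:K}
\E[(X-H)\psi(H)]\ge0\qquad\text{for all }\psi\in\Psi.
\end{equation}
Letting $k\to\pm\infty$ shows that \eqref{eq:K} implies $\E H=\E X$. We take limits of laws in the quadratic Wasserstein metric, that is, weakly and with convergence of second moments.

\begin{theorem}\label{thm:laws}
The closure of the set of laws of $(X,H)$, over optimally dispatched conservative MMSs, is $\K$. The closure is unchanged if we require that $N=1$ and that the observed chain $Z$ is $X$ itself.
\end{theorem}

The proof is in Appendix~\ref{app:laws}. The idea is as follows. By \eqref{eq:euler}, $H$ drifts downward only when the ESS is full, and upward only when it is empty. The two halves of \eqref{eq:K} are exactly the conditions for a supermartingale step from the charging levels of $H$ to the discharging levels, and for a submartingale step back. We build the weather from these two steps.

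\subsection{Protected loss functions and worst-case CVaR}

Call $\phi:\mathbb R\to\mathbb R$ \emph{protected} if $\E\phi(H)\le\E\phi(X)$ in every optimally dispatched conservative MMS.

\begin{theorem}\label{thm:class}
A continuous $\phi$ is protected if and only if it is differentiable and $\phi'=\psi_1+\psi_2$, with $\psi_1$ nondecreasing and convex and $\psi_2$ nondecreasing and concave.
\end{theorem}

The proof is in Appendix~\ref{app:class}. For $q>0$, the losses $|x-k|^q$ and $((x-k)^\pm)^q$ are protected exactly when $q\ge2$. All exponentials $e^{\theta x}$ are protected. The energy imported in excess of a contracted limit, which is the case $q=1$, is not.

To quantify the failure, fix a tail probability $\alpha\in(0,1)$ and let
\begin{align*}
\CVaR_\alpha(X)&=\max\{\E[\xi X]:0\le\xi\le1/\alpha,\ \E\xi=1\},\\
\SMCR_\alpha(X)&=\min_k\big\{k+\alpha^{-1/2}\|(X-k)^+\|\big\}.
\end{align*}
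The first is the mean of the upper $\alpha$-tail. The second is the second-moment coherent risk measure of \citet{krokhmal2007}, reparameterized. Let $k_\alpha(X)$ be the smallest minimizer in its definition.

\begin{theorem}\label{thm:cvar}
\textnormal{(a)} Every law in $\K$, and hence every optimally dispatched conservative MMS, satisfies
\begin{equation}\label{eq:mid}
\CVaR_\alpha(H)\le\tfrac12\CVaR_\alpha(X)+\tfrac12\SMCR_\alpha(X),
\end{equation}
and likewise for the imports $(-X,-H)$. The import version holds for a first-order optimal dispatch of any MMS if $k_\alpha(-X)\ge-z$.

\textnormal{(b)} Let $X$ be atomless with finite variance, and suppose that $k=k_\alpha(X)$ satisfies
\begin{equation}\label{eq:small}
\|(X-k)^+\|^2\le\min_\mu\E[(X-\mu)^2;X\le k].
\end{equation}
Then some law in $\K$ with this first marginal attains equality in \eqref{eq:mid}, and it has $\CVaR_\alpha(H)>\CVaR_\alpha(X)$. Condition \eqref{eq:small} holds for all sufficiently small $\alpha$.
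\end{theorem}

The proof is in Appendix~\ref{app:cvar}. Both risk measures are continuous in the Wasserstein metric. By Theorem~\ref{thm:laws}, the midpoint in part (b) is therefore the exact upper limit of $\CVaR_\alpha(H)$ over conservative systems whose unmanaged law tends to the given one.

\subsection{Power ramps}

Let $R(Y)=\|Y_0-Y_{-1}\|$ denote the root-mean-square ramp of a process.

\begin{theorem}\label{thm:ramp}
\textnormal{(a)} For a first-order optimal dispatch, if the MMS is conservative or $H\le z$ almost surely, then $R(H)^2\le2\sqrt\zeta\,R(X)$.

\textnormal{(b)} For every integer $n\ge1$ there is a conservative system with $N=1$ and $|X_t-X_{t-1}|\le1$ whose optimal exchange power has jumps of size $n$ and satisfies
\[
R(H)^2\ge n/6\ge\sqrt\zeta\,R(X)/6.
\]

\textnormal{(c)} Consider a conservative system with $N=1$ and $\Cc,\Cd\ge c$. At the optimum, $H_0-\E_0H_1$ lies between $0$ and $X_0-\E_0X_1$. If $X$ reverts to some level $k$, in the sense that $(X_0-k)(X_0-\E_0X_1)\ge0$, then $R(H)\le R(X)$.
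\end{theorem}

The proof is in Appendix~\ref{app:ramp}. Part (b) shows that $R(H)/R(X)$ is unbounded and that (a) is sharp to within a factor of $12$. Part (c) shows that such an ESS never amplifies the predictable part of a ramp, so any damage comes from its reaction to news. The wind chain and the demand chain estimated by \citet{hu2025a} each satisfy the reversion condition when taken alone.

\section{Numerical examples}\label{sec:ex}

All values in this section follow from closed-form calculations.

\subsection{A small-scale case}

Let $X$ be the birth--death chain on $(-3,-1,1,3)$ with transition matrix
\[
\begin{pmatrix}0.5&0.5&0&0\\0.5&0.4&0.1&0\\0&0.1&0.4&0.5\\0&0&0.5&0.5\end{pmatrix}.
\]
Its invariant law is uniform. Take a conservative system with one ESS and $c=\Cc=\Cd=1/2$. Set $B_{t+1}=c$ if $X_t\in\{-1,3\}$, and $B_{t+1}=0$ otherwise.

If $X_0=3$, then $H_0\in\{2.5,3\}$ and $\E_0H_1=2.25$. If $X_0=1$, then $H_0\in\{1,1.5\}$ and $\E_0H_1=1.5$. The other two states are symmetric, so \eqref{eq:euler} holds. The policy is optimal, both with continuous actions and in the finite model with $\delta=1/2$.

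The law of $H$ is symmetric, and $|H|$ equals $1,1.5,2.5,3$ with probabilities $0.2$, $0.3$, $0.25$, $0.25$. Table~\ref{tab:small} shows that the optimal policy buys more energy from the grid than an idle ESS does.

\begin{table}[htbp]
\centering
\caption{Effect of the optimal policy in the four-state example.}\label{tab:small}
\begin{tabular}{lcccc}
\toprule
&Variance&Peak import&Energy bought per step&$\CVaR_{1/2}$\\
\midrule
Unmanaged&5&3&1&2\\
Optimal&4.6875&3&1.0125&2.025\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Rare events and heavy tails}

For $M\ge2$, let $(X,H)=\pm(2M,M)$ with probability $M^{-2}$ each, and let $(X,H)=(0,\pm1)$ share the remaining probability equally. Then
\[
\E[(X-H)(H-k)^+]=\frac{(M-k)^+-(-M-k)^+}{M}-\Big(\frac12-\frac1{M^2}\Big)\big[(1-k)^+-(-1-k)^+\big].
\]
For $k\ge1$ the subtracted term vanishes. For $|k|\le1$ we have $1-k/M\ge(1-k)/2$. For $k\le-1$ the first term is at least $1$ and the subtracted term is at most $1$. So the expression is nonnegative, and by symmetry the law belongs to $\K$.

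As $M\to\infty$, we have $\E|X|^q\to0$ for $0<q<2$ and $\CVaR_\alpha(X)\to0$. Meanwhile $|H|\ge1$, and $\CVaR_\alpha(H)\ge1$ for $\alpha\le1/2$. By Theorem~\ref{thm:laws}, optimal dispatch can multiply each of these risks by an arbitrarily large factor.

For a Pareto law $\Prob(X>x)=x^{-\gamma}$, $x\ge1$, with $\gamma>2$, Theorem~\ref{thm:cvar} gives the worst-case ratio
\[
\frac{\CVaR_\alpha(H)}{\CVaR_\alpha(X)}=\frac12+2^{-1-1/\gamma}\Big(\frac{\gamma-1}{\gamma-2}\Big)^{1-1/\gamma}
\]
for all small $\alpha$. This is about $1.07$ for $\gamma=4$ and $1.13$ for $\gamma=3$, and it diverges as $\gamma\downarrow2$. For the standard exponential law and small $\alpha$, the worst case adds only $(1-\ln2)/2$ to the unmanaged value $1+\ln(1/\alpha)$.

\section{Conclusion and discussion}\label{sec:con}

Mean-variance dispatch protects the peak import and a range of semivariances in every MMS. In conservative systems it protects exactly the losses in Theorem~\ref{thm:class}. It does not protect CVaR, but \eqref{eq:mid} gives a sharp bound that can be computed from the unmanaged distribution alone. Ramp limits need their own constraint or further assumptions on the weather.

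The results have three limitations. The converse theorems concern conservative systems, and we have not characterized the attainable laws for a given efficiency below one. The error in Corollary~\ref{cor:grid} is small only on fine grids. Finally, our optimality condition fixes the power trajectories of the other microgrids, whereas a policy gradient fixes their feedback rules. We therefore make no claim about every stationary point that independent policy gradient may reach.

\newpage
\section*{Appendix}
\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:cap}}\label{app:cap}
\begin{proof}
Subscripts denote time. Let $\mathcal C$ be the set of $\F_0$-measurable pairs $(B_1,b_0)$ with values in $[0,c]\times[-\Cc,\Cd]$. It is convex and weakly compact in $L^2\times L^2$. For $\lambda_0\in L^2(\F_0)$, consider
\[
L=\E\big[a_0b_0^+-a_0'b_0^-+\lambda_0(B_0-B_1-b_0)\big],\qquad B_0=B_1\circ T^{-1}.
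\]
Since $a\le a'$, $L$ is concave and norm continuous on $\mathcal C$, hence weakly upper semicontinuous. It is continuous and affine in $\lambda_0$. The minimax theorem \citep{sion1958} gives $\max_{\mathcal C}\inf_\lambda L=\inf_\lambda\max_{\mathcal C}L$.

The infimum on the left enforces $b_0=B_0-B_1$. So the left side is $\Sigma(a,a')$, and that maximum is attained. On the right, stationarity gives $\E[\lambda_0B_0]=\E[B_1\E_0\lambda_1]$, and we can maximize pointwise. This yields
\begin{equation}\label{eq:dual}
\Sigma(a,a')=\inf_\lambda\big\{\Cd\,\E(a_0-\lambda_0)^++\Cc\,\E(\lambda_0-a_0')^++c\,V(\lambda)\big\},
\end{equation}
where
\[
V(\lambda)=\E(\E_0\lambda_1-\lambda_0)^+=\E(\lambda_0-\E_0\lambda_1)^+.
\]
The two forms of $V$ agree because $\E\lambda_1=\E\lambda_0$.

Apply $\chi$ to $a$, $a'$ and $\lambda$. Since $\chi(x)-\chi(y)\le(x-y)^+$, the first two terms in \eqref{eq:dual} do not increase. If $\chi$ is a cap, Jensen's inequality gives
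\[
\E_0\chi(\lambda_1)-\chi(\lambda_0)\le\chi(\E_0\lambda_1)-\chi(\lambda_0)\le(\E_0\lambda_1-\lambda_0)^+,
\]
so $V(\chi(\lambda))\le V(\lambda)$ by the first form. If $\chi$ is a floor, Jensen's inequality gives $\chi(\lambda_0)-\E_0\chi(\lambda_1)\le(\lambda_0-\E_0\lambda_1)^+$, and we use the second form. Taking the infimum over $\lambda$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Fix a joint dispatch, not yet assumed optimal. Fix a microgrid and drop its index.

\emph{Step 1: a concave trading problem.} The revenue $p\,e(x)$ need not be concave in $x$ when $p<0$, so we linearize it there. Let $\sigma=\nu$ if the actual discharge $b$ is nonnegative, and $\sigma=1/\nu$ otherwise. Define
\[
(a,a')=\begin{cases}(\nu p,\ p/\nu),&p\ge0,\\(\sigma p,\ \sigma p),&p<0,\end{cases}\qquad r(x)=ax^+-a'x^-.
\]
Then $a\le a'$ and $r$ is concave. Since $e(x)=\min\{\nu x,x/\nu\}\le\sigma x$, we have $r(x)\le p\,e(x)$ for all $x$, with equality at $x=b$. Define the gap
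\begin{equation}\label{eq:gap}
\Gamma=\big(\Sigma(a,a')-\E r(b)\big)+\E[\bar Gp^-+pv].
\end{equation}
Both summands are nonnegative.

Take an ESS dispatch attaining $\Sigma(a,a')$, with curtailment $\bar G\,\mathbf 1\{p<0\}$. Move a fraction $\tau\in(0,1]$ toward it, and let $w_\tau$ be the resulting change in $H$. The function $e$ is $1/\nu$-Lipschitz, and $r$ is a concave minorant of $p\,e$ that is tight at $b$. Hence
\begin{equation}\label{eq:step}
|w_\tau|\le\tau M,\qquad \E[pw_\tau]\ge\tau\Gamma,
\end{equation}
with $M$ as defined before Corollary~\ref{cor:grid}. By \eqref{eq:diff}, first-order optimality implies $\Gamma=0$.

\emph{Step 2: truncating the price.} Let $\chi$ be the cap or the floor at $\kappa\ge0$. At the actual discharge $b$,
\begin{equation}\label{eq:point}
\chi(p)e(b)\le\chi(a)b^+-\chi(a')b^-.
\end{equation}
For $p\ge0$, this follows from $\nu\chi(p)\le\chi(\nu p)$ and $\chi(p)/\nu\ge\chi(p/\nu)$. For $p<0$ and a cap, $\chi$ fixes $p,a,a'$, and equality holds. For $p<0$ and a floor, \eqref{eq:point} reads $\kappa e(b)\le\kappa b$, which is true.

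In all cases we also have $-\chi(p)v\le\bar Gp^-$. By Lemma~\ref{lem:cap},
\begin{equation}\label{eq:trunc}
\E[\chi(p)u]\le\Sigma(a,a')+\E[\bar Gp^-]=\E[pu]+\Gamma.
\end{equation}
In a conservative MMS, $a=a'=p$ and $v=0$, so \eqref{eq:trunc} holds for every real $\kappa$.

\emph{Step 3: conclusion.} Take $\kappa=2\beta(z-k)$. Then $p-\min\{p,\kappa\}=2\beta(k-H)^+$ and $\max\{p,\kappa\}-p=2\beta(H-k)^+$. Restoring the index, \eqref{eq:trunc} becomes
\[
\E[u_i(k-H)^+]\ge-\frac{\Gamma_i}{2\beta},\qquad \E[u_i(H-k)^+]\le\frac{\Gamma_i}{2\beta}.
\]
For $\phi(x)=((x-k)^\pm)^2$, convexity gives $\phi(X)\ge\phi(H)-\phi'(H)\sum_iu_i$. Therefore
\begin{equation}\label{eq:robust}
\E\phi(H)\le\E\phi(X)+\frac1\beta\sum_i\Gamma_i.
\end{equation}
Setting $\Gamma_i=0$ proves \eqref{eq:hinge} and \eqref{eq:semi}.

The choice $k=\min\{\min X,z\}$ in \eqref{eq:semi} gives $H\ge k$ almost surely. Since $\E H<z$, this $k$ must equal $\min X$. In the conservative case, the choice $k=\max X$ gives $H\le\max X$.
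\end{proof}

\subsection{Proof of Corollary~\ref{cor:grid}}\label{app:grid}
\begin{proof}
By \eqref{eq:diff}, a maximizer of $J$ also maximizes the average of its own $f$. So assume the latter, and work on the path space of the policy.

For any grid-valued joint dispatch on this space, the law of the state and action at time $0$ satisfies the balance equations of the finite decision process. The extreme points of the polytope of such laws come from deterministic joint policies and their invariant distributions \citep{puterman1994}. A deterministic joint policy is a product of individual policies. Hence no grid-valued dispatch raises $\E f$.

Let microgrid $i$ switch to an arbitrary dispatch $(B',v')$, with output $u'$ and exchange power $H'$. For $\xi\in[0,1)$, round $B'$ and $v'$ by $x\mapsto\delta\lfloor x/\delta+\xi\rfloor$, and let $u^\xi$ and $H^\xi$ be the results. The rounded level, curtailment and discharge are multiples of $\delta$ at distance less than $\delta$ from their original values. So the rounded dispatch is feasible, and $|u^\xi-u'|\le d_i$.

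Rounding is unbiased when averaged over $\xi$, and $e_i$ is affine between neighboring multiples of $\delta$. Thus $\int_0^1u^\xi\,d\xi=u'$, and
\[
\E f(H)\ge\int_0^1\E f(H^\xi)\,d\xi\ge\E f(H')-\beta d_i^2.
\]
By \eqref{eq:diff} and \eqref{eq:step}, $\tau\Gamma_i-\beta\tau^2M_i^2\le\beta d_i^2$ for all $\tau\in(0,1]$. Taking $\tau=d_i/(M_i+d_i)$ gives $\Gamma_i\le\beta d_i(2M_i+d_i)$. Now apply \eqref{eq:robust}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:proj}}\label{app:proj}
\begin{proof}
The feasible totals $u=\sum_ib_i$ form a convex, weakly compact set of mean-zero elements of $L^2$. Maximizing $J$ means minimizing $\|X+u\|$ over this set. A minimizer exists, and is characterized by $\E[H(u'-u)]\ge0$ for all feasible $u'$. This inequality is the sum of the first-order conditions of the microgrids.

Adding the inequalities for $X$ and $X'$ gives $\|H-H'\|^2\le\E[(H-H')(X-X')]$, which implies the stated bound. For $N=1$, stationarity gives
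\[
\E[H_0(b_0'-b_0)]=\E[(B_1'-B_1)(\E_0H_1-H_0)].
\]
This is nonnegative under \eqref{eq:euler}. If $\Cc,\Cd\ge c$, every $\F_0$-measurable $B_1'\in[0,c]$ is feasible, so \eqref{eq:euler} is also necessary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:laws}}\label{app:laws}
\begin{proof}
Every attained law is in $\K$ by Theorem~\ref{thm:main}. The set $\K$ is closed, since the integrands in \eqref{eq:K} are continuous with quadratic growth.

Conversely, take a law in $\K$ and put $w=X-H$. Thus $\E w=0$ and $\E[w\psi(H)]\ge0$ for $\psi\in\Psi$. We approximate the law of $(H,w)$ in five steps.

\emph{Step 1: finite support.} Let $H_K$ be $H$ clipped to $[-K,K]$, and put
\[
\epsilon_K=\E[|w|(|H|-K)^+]+1/K,
\]
which tends to $0$ as $K\to\infty$. For $k\ge K$, $(H_K-k)^+$ vanishes. For $k<K$, it differs by a constant from $(H-\max\{k,-K\})^+-(H-K)^+$, so $\E[w(H_K-k)^+]\ge-\epsilon_K$.

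Mix the law of $(H_K,w)$ with the two atoms $\pm(2K,K)$, each given weight $\epsilon_K/K^2$. The atoms contribute
\[
\frac{\epsilon_K}{K}\big[(2K-k)^+-(-2K-k)^+\big],
\]
which is nonnegative for all $k$ and at least $\epsilon_K$ for $k<K$. The functions $-(k-h)^+$ are handled symmetrically. So the mixture satisfies all the constraints. It converges to the original law, because the atoms contribute $O(\epsilon_K)$ to the second moments.

Next, round $H$ at random to its two neighbors in a fine finite grid, without bias and independently of $w$ given $H$. In the constraints, this replaces $\psi$ by its linear interpolant. On the range of the grid, the interpolant is a constant plus a nonnegative combination of members of $\Psi$, so the constraints persist. Finally, replace $w$ by its conditional expectation given a fine finite $\sigma$-field that makes $H$ measurable. We may now assume that $(H,w)$ has finite support and that $H$ is not constant.

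\emph{Step 2: charging and discharging levels.} Let $\underline h$ and $\bar h$ be the extreme values of $H$. Put $\pi_h=\Prob(H=h)$ and $m_h=\E[w\mid H=h]$. Adding a small positive multiple of $\mathbf 1\{H=\bar h\}-\pi_{\bar h}$ to $w$ preserves the constraints, because each $\psi$ is nondecreasing. So we may assume that $m_h\ne0$ at every level $h$.

Call $h$ \emph{charging} if $m_h>0$ and \emph{discharging} otherwise. The constraints with $k$ just below $\bar h$ and just above $\underline h$ show that $\bar h$ is charging and $\underline h$ is discharging.

Let $\rho$ be the probability law proportional to $\pi_h|m_h|$. Since $\E w=0$, it gives mass $1/2$ to each type of level. Its conditional laws $\rho^+$ on charging levels and $\rho^-$ on discharging levels satisfy
\begin{equation}\label{eq:order}
\int\psi\,d\rho^-\le\int\psi\,d\rho^+\qquad\text{for all }\psi\in\Psi.
\end{equation}

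\emph{Step 3: a chain of levels.} We use the following theorem of \citet{strassen1965}. If two finitely supported laws satisfy $\int(h-k)^+d\mu\le\int(h-k)^+d\mu'$ for all $k$, then there is a pair $U\sim\mu$, $U'\sim\mu'$ with $\E[U'\mid U]\ge U$.

By \eqref{eq:order}, it gives a kernel carrying $\rho^-$ to $\rho^+$ with nonnegative drift at each level. Applied after the reflection $h\mapsto-h$, it gives a kernel carrying $\rho^+$ to $\rho^-$ with nonpositive drift. Together they form a kernel $P$ with invariant law $\rho$. This kernel is \emph{admissible}, meaning that it alternates between the two types of level, with nonpositive drift at charging levels and nonnegative drift at discharging levels.

To obtain irreducibility, define a second kernel $P'$. It sends $\bar h$ to a uniformly chosen discharging level, and every other charging level to $\underline h$. It sends $\underline h$ to a uniformly chosen charging level, and every other discharging level to $\bar h$. This kernel is admissible and irreducible. Let $\rho'$ be its invariant law. The measure
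\[
(1-\epsilon)\rho(h)P(h,h')+\epsilon\rho'(h)P'(h,h')
\]
has both marginals equal to $\rho_\epsilon=(1-\epsilon)\rho+\epsilon\rho'$. It therefore defines an admissible irreducible kernel $P_\epsilon$ with invariant law $\rho_\epsilon$.

\emph{Step 4: the microgrid.} Take one ESS with $\Cc=\Cd=c$, where $c$ is large. For each level $h$, choose $n_h=\lceil c/|m_h|\rceil$ values from the support of $w$ given $H=h$, such that their empirical law tends to that conditional law as $c\to\infty$. Shift them by a common $o(1)$ so that they sum to $c$ if $h$ is charging, and to $-c$ otherwise. For large $c$, all have absolute value at most $c/2$.

Order them as $w_{h,1},\dots,w_{h,n_h}$ so that the running total stays in $[0,c]$, starting from $0$ at a charging level and from $c$ at a discharging level. This is possible. While both kinds of value remain, take a nonnegative one if the total is at most $c/2$, and a negative one otherwise. After that, the total moves monotonically to its final value.

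Let $Z$ have the states $(h,j)$, $1\le j\le n_h$. It moves from $(h,j)$ to $(h,j+1)$ if $j<n_h$, and from $(h,n_h)$ to $(h',1)$ with probability $P_\epsilon(h,h')$. In state $(h,j)$, set
\[
X=h+w_{h,j},\qquad b=-w_{h,j},\qquad\text{so that } H=h.
\]
The level of the ESS is the running total. Since the types of level alternate, this is a feasible dispatch.

Within a block, $H$ is constant. At the end of a charging block, the ESS is full and $H$ has nonpositive drift. At the end of a discharging block, it is empty and $H$ has nonnegative drift. Hence \eqref{eq:euler} holds and the dispatch is optimal.

The stationary probability of level $h$ is proportional to $\rho_\epsilon(h)n_h$, and so tends to $\pi_h$ as $c\to\infty$ and $\epsilon\to0$. The laws of $(X,H)$ therefore converge to the target. We note for later use that, for a finitely supported target with nonconstant $H$, Steps 2--4 give approximations with uniformly bounded supports.

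\emph{Step 5: observing only $X$.} Perturb the finitely many values of $X$ slightly, so that distinct states of $Z$ give distinct values. Then $Z$ can be identified with $X$. By Lemma~\ref{lem:proj}, the optimal $H$ moves in $L^2$ by no more than $X$ does.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}\label{app:class}
\begin{proof}
Suppose that $\phi'=\psi_1+\psi_2$ as stated. On a compact interval, each $\psi_j$ is a uniform limit of constants plus nonnegative combinations of members of $\Psi$. Since $\phi$ is convex, \eqref{eq:K} gives $\E\phi(X)-\E\phi(H)\ge\E[(X-H)\phi'(H)]\ge0$.

Conversely, let $\phi$ be continuous and protected. Consider finitely supported pairs $(H,w)$ with $H$ nonconstant and $\E[w\psi(H)]\ge0$ for all $\psi\in\Psi$. By the note ending Step 4 above, $\E\phi(H)\le\E\phi(H+w)$ for each such pair. This family of pairs is invariant under translations of $H$, so the inequality also holds for every mollification $\phi_\epsilon$ of $\phi$. The family is also invariant under $w\mapsto\tau w$ for $\tau>0$. Letting $\tau\downarrow0$ gives
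\begin{equation}\label{eq:lin}
\E[w\,\phi_\epsilon'(H)]\ge0.
\end{equation}

Fix $x<y$. Let $Q:\mathbb R\to[0,1]$ be continuous and piecewise linear, equal to $1$ on $(-\infty,x]$ and to $0$ on $[y,\infty)$. Let $H$ be uniform on its $n$ kinks, and let $w$ be $n$ times the jump of $Q'$ at $H$. For every locally Lipschitz $\psi$,
\[
\E[w\psi(H)]=-\int\psi'Q'.
\]
For the two kinds of member of $\Psi$, this equals $Q(k)$ and $1-Q(k)$. So the pair belongs to the family.

Put $g=\phi_\epsilon''$. Integration by parts turns \eqref{eq:lin} into $g(x)+\int_x^yg'Q\ge0$. Let $Q$ approach $\mathbf 1\{g'<0\}$ in $L^1[x,y]$, and then let $y\to\infty$. We obtain
\[
g(x)\ge g_2(x):=\int_x^\infty(g')^-.
\]
The function $g_2$ is nonnegative and nonincreasing. The function $g_1=g-g_2$ is nonnegative, and it is nondecreasing because $g_1'=(g')^+$.

In particular, each $\phi_\epsilon$ is convex. Since $\phi_\epsilon\to\phi$ locally uniformly, the integral of $g$ over any compact interval is bounded as $\epsilon\to0$. By monotonicity, $g_1$ and $g_2$ are then locally bounded, uniformly in $\epsilon$. Helly's selection theorem and dominated convergence show that the distribution $\phi''$ is the sum of a nonnegative nondecreasing function and a nonnegative nonincreasing function. Integrating gives $\psi_1$ and $\psi_2$.
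\end{proof}

\subsection{Proof of Theorem~\ref{thm:cvar}}\label{app:cvar}
\begin{proof}
The function $F(l)=l+\alpha^{-1/2}\|(X-l)^+\|$ is convex and tends to $+\infty$ at both ends. Let $q=\max\{l:\Prob(X\ge l)\ge\alpha\}$, so that $\Prob(X>q)\le\alpha$. For $l>q$, the triangle inequality gives
\[
\|(X-q)^+\|\le\|(X-l)^+\|+(l-q)\sqrt\alpha,
\]
that is, $F(q)\le F(l)$. Hence $k=k_\alpha(X)\le q$. Put $Y=(X-k)^+$ and $s=\|Y\|/\sqrt\alpha$. Then
\[
\CVaR_\alpha(Y)=\CVaR_\alpha(X)-k,\qquad \SMCR_\alpha(X)=k+s.
\]

\emph{Part (a).} Let $W=(H-k)^+$. By \eqref{eq:K}, $\E W^2\le\E[(X-k)W]\le\E[YW]$, and therefore $\|2W-Y\|\le\|Y\|$. Every $\xi$ in the definition of CVaR has $\|\xi\|\le\alpha^{-1/2}$. Thus
\[
\E[\xi H]\le k+\tfrac12\E[\xi Y]+\tfrac12\E[\xi(2W-Y)]\le k+\tfrac12\big(\CVaR_\alpha(X)-k\big)+\tfrac12s,
\]
which is \eqref{eq:mid}. The set $\K$ is invariant under a change of sign, which gives the import version. The argument uses only one constraint. For imports in a general MMS, this is the first inequality of \eqref{eq:hinge} at the threshold $-k_\alpha(-X)\le z$, summed over $i$.

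\emph{Part (b): construction.} The event $A=\{X>q\}$ has probability $\alpha$, so $s>0$ and $s\ge q-k$. The equation $F'(k)=0$ reads $\E Y=\alpha s$. Hence $Y^*=s\mathbf 1_A$ has the same first two moments as $Y$. By \eqref{eq:small}, $\Prob(X\le k)>0$. With $\mu=\E[X\mid X\le k]$, define
\[
H=\begin{cases}k+(Y+Y^*)/2,&X>k,\\(X+\mu)/2,&X\le k,\end{cases}\qquad w=X-H.
\]
Then $\CVaR_\alpha(H)\ge\E[H\mid A]$, which equals the right side of \eqref{eq:mid}. It remains to check that the law of $(X,H)$ is in $\K$.

Put $\Pi=\frac14\E[(X-\mu)^2;X\le k]$. Split $Q(l)=\E[w(H-l)^+]$ into the contributions $Q_1(l)$ of $\{X\le k\}$ and $Q_2(l)$ of $\{X>k\}$.

On $\{X\le k\}$, we have $w=H-\mu$, with conditional mean zero. Both $(h-l)^+$ and $h-(h-l)^+$ are nondecreasing in $h$, so both have nonnegative conditional covariance with $H$. Hence $0\le Q_1\le\Pi$. Also $Q_1(l)=0$ for $l\ge k$.

On $\{X>k\}$, we have $w=(Y-Y^*)/2$ and $H>k$. The equality of moments gives
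\begin{equation}\label{eq:orth}
\E[w\,\ell(H);X>k]=0\qquad\text{for every affine }\ell.
\end{equation}
Hence $Q_2(l)=0$ for $l\le k$. For $l\ge k$, the pointwise bound $(X-H)(H-l)^+\le Y^2/4$ and \eqref{eq:small} give $Q_2(l)\le\Pi$.

For the lower bound on $Q_2$, put $h_1=(k+q)/2$ and $h_2=k+s>h_1$. On $\{k<X\le q\}$, we have $H\le h_1$ and $w\ge0$. On $A$, we have $H>h_1$ and $w=H-h_2$. Let $\ell$ be the affine function that agrees with $(h-l)^+$ at $h_1$ and $h_2$. By convexity, $(h-l)^+-\ell(h)$ is nonpositive on $[h_1,h_2]$ and nonnegative elsewhere. So $w[(H-l)^+-\ell(H)]\ge0$ on $\{X>k\}$, and \eqref{eq:orth} gives $Q_2(l)\ge0$.

We have shown that $0\le Q\le\Pi$. Since $\E w=0$ and $\E[wH]=\Pi$, also $\E[w(l-H)^+]=Q(l)-\Pi\le0$. This proves \eqref{eq:K}.

\emph{Part (b): remaining claims.} Since $Y$ is not constant on $A$, the Cauchy--Schwarz inequality gives $\E[Y\mid A]<s$. So $\SMCR_\alpha(X)>\CVaR_\alpha(X)$, which is the strict increase.

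Finally, $k_\alpha(X)$ solves $\E(X-k)^+/\|(X-k)^+\|=\sqrt\alpha$. The left side is continuous and positive for $k<\operatorname{ess\,sup}X$, and tends to $1$ as $k\to-\infty$. Hence $k_\alpha(X)\to\operatorname{ess\,sup}X$ as $\alpha\to0$. The left side of \eqref{eq:small} then tends to $0$, and the right side tends to $\Var X>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ramp}}\label{app:ramp}
\begin{proof}
\emph{Part (a).} Under either hypothesis, $r(x)=p\,e(x)$ for all $x$ in Appendix~\ref{app:main}. Both summands of \eqref{eq:gap} vanish. An ESS dispatch delayed by one period is feasible, so $\E[p_0e_i(b_{i,0})]\ge\E[p_0e_i(b_{i,-1})]$. Moreover, $\E[p_0v_{i,0}]=0\le\E[p_0v_{i,-1}]$, since either $v_i=0$ or $p\ge0$.

With $u=\sum_iu_i$, it follows that $\E[p_0(u_0-u_{-1})]\ge0$. As $u_0-u_{-1}$ has mean zero, this says that $\E[(H_0-\eta)(u_0-u_{-1})]\le0$. Therefore
\[
\tfrac12R(H)^2=\E[(H_0-\eta)(H_0-H_{-1})]\le\E[(H_0-\eta)(X_0-X_{-1})]\le\sqrt\zeta\,R(X).
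\]

\emph{Part (b).} Let $Z=(\xi,j)$, where $j$ cycles through $1,\dots,6n+1$, and a fresh fair sign $\xi$ is drawn whenever $j=1$. Define
\[
x_j=\begin{cases}\min\{j,\,4n-j\},&j\le4n,\\-\frac12\min\{j-4n,\,6n+1-j\},&j>4n,\end{cases}\qquad h_j=\min\{n,(4n-j)^+\}.
\]
Let $X=\xi x_j$ and $c=\Cc=\Cd=n(n+1)$. Consecutive values of $X$ differ by at most $1$.

The sums $S_j=\sum_{l\le j}(x_l-h_l)$ decrease to $-n(n-1)/2$ at $j=n$ and increase to $c/2$ at $j=3n$. They stay there until $j=4n$, and then decrease to $S_{6n+1}=0$. So $B_{t+1}=c/2+\xi S_j$ is a feasible dispatch, with $H=\xi h_j$.

At $j=6n+1$, $H$ jumps from $0$ to $\pm n$ with zero drift. For $3n\le j<4n$, it moves by $-\xi$, and the ESS is full if $\xi=1$ and empty if $\xi=-1$. Otherwise $H$ does not move. Thus \eqref{eq:euler} holds. Finally,
\[
R(H)^2=\frac{n^2+n}{6n+1}\ge\frac n6,\qquad \sqrt\zeta\le n,\qquad R(X)\le1.
\]

\emph{Part (c).} Write $\Delta_Y=Y_0-\E_0Y_1$. On $\{\Delta_H>0\}$, condition \eqref{eq:euler} gives $B_1=c$, so $b_0\le0\le b_1$. Hence $H_0\le X_0$ and $H_1\ge X_1$, and therefore $\Delta_H\le\Delta_X$. The case $\Delta_H<0$ is symmetric. This proves the first claim.

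Now assume reversion to $k$. On $\{\Delta_H>0\}$ we have $\Delta_X>0$, so $X_0\ge k$, and
\[
(H_0-k)\Delta_H\le(X_0-k)\Delta_H\le(X_0-k)\Delta_X.
\]
The outer inequality holds on $\{\Delta_H<0\}$ by symmetry, and on $\{\Delta_H=0\}$ by assumption. Take expectations and use $R(Y)^2=2\E[(Y_0-k)\Delta_Y]$.
\end{proof}

\end{document}
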